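# The Optimal Sample Complexity of Personalized Federated Hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated hypernetwork with $N$ shared weights maps the $k$-dimensional embedding of each of $n$ clients to a personal model with $d$ weights. Shamsian et al. (2021) proved that, under Lipschitz assumptions, about $(k+N/n)/\epsilon^2$ samples per client guarantee a uniform generalization gap of $\epsilon$. Hypernetworks are usually far larger than the models they generate, so this guarantee can be weaker than the one for purely local training.

We determine the optimal guarantee under the same assumptions, for all values of all parameters, up to an absolute constant factor in $\epsilon$. The size $N$ is replaced by an explicit effective size that stays bounded as $N\to\infty$. For fixed $k$, unit-scale Lipschitz constants and $N\ge d$, the effective size is at most of order $d$ for $k=1$, $d\log(eN/d)$ for $k=2$, and $d^{2/k}(N\log(eN/d))^{1-2/k}$ for $k\geq3$. Each of these orders is attained. The matching lower bound also holds for the excess risk of every learning algorithm, including algorithms that do not use the hypernetwork.

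## 1. Introduction

In personalized federated learning, clients with different data distributions cooperate to train one model each. The pFedHN method of Shamsian et al. (2021) generates all of these models from a single hypernetwork kept on the server. The hypernetwork is never transmitted, so enlarging it costs no communication. This paper asks how much data it costs.

Theorem 1 of Shamsian et al., as corrected in their supplement, says that

$$
O\!\left(\Big(\frac{k}{\epsilon^2}+\frac{N}{n\epsilon^2}\Big)\log\frac{RL(L_h+L_V)}{\epsilon\delta}\right) \tag{1}
$$

samples per client suffice for a uniform gap of $\epsilon$ with probability $1-\delta$. Here $R$ is a radius and $L,L_h,L_V$ are Lipschitz constants. Standard chaining removes the $\log(1/\epsilon)$ from (1), but it leaves the term $N/n$.

That term can be wrong by a polynomial factor. The assumptions behind (1) force clients with nearby embeddings to receive nearby models. At a coarse resolution the hypernetwork can therefore distinguish only a few groups of clients, however many weights it has. It can use all of its weights only at a fine resolution, where they have little effect on the loss.

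Our contributions are as follows. (1) We give matching upper and lower bounds on the sample complexity, jointly in $n,k,d,N,R,L,L_h,L_V,\epsilon,\delta$, with no logarithmic gap. (2) We deduce bounds that are sublinear in $N$, and bounds that do not involve $N$. (3) We determine the minimax excess risk and show that minimizing the pFedHN training objective attains it.

Section 2 reviews earlier work. Section 3 fixes the setting and defines the effective size. Section 4 states the results, and Appendix A proves them.

## 2. Related Work

### 2.1 Federated Hypernetworks

Bound (1) comes from the covering number theorem of Baxter (2000). Bounds in terms of parameter counts or VC dimension were later given for the variants FedTP (Li et al., 2022), HyperFL and HyperFL++ (Guo et al., 2024; 2026). Scott et al. (2024) proved a PAC-Bayesian bound for a stochastic hypernetwork on future clients, which is a different quantity from the one studied here. We are not aware of an earlier matching lower bound in the setting of (1).

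### 2.2 Multi-Task Learning

Maurer et al. (2016) and Tripuraneni et al. (2020) bound the multi-task error through Gaussian complexities of a shared representation. Zakerinia et al. (2025) use encoding lengths. Such bounds leave a complexity term to be evaluated for each model. Sharp rates are known for shared linear subspaces (Niu et al., 2024; Cai et al., 2026). We evaluate the worst-case complexity of the whole nonlinear class in (1).

### 2.3 Lipschitz Classes

The entropy of Lipschitz functions goes back to Kolmogorov and Tikhomirov (1959), and we combine it with the chaining method of Dudley (1967). Park and Muandet (2022) treat vector-valued smooth classes. The three regimes $k=1$, $k=2$, $k\ge3$ are familiar from optimal matching, where the logarithm for $k=2$ is due to Ajtai, Komlós and Tusnády (1984).

For $k=2$ we borrow the Fourier smoothing argument of Bobkov and Ledoux (2021), and the device of adding bumps until the gradient becomes large (see Talagrand, 2014). Those arguments concern linear functionals of scalar functions at given points. Here the points are learned, the functions are vector-valued and limited to $N$ parameters, and the loss is nonlinear. Our lower bounds use the testing method of Assouad (1983).

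## 3. Method

We first state the assumptions and then define the quantities that replace $k$ and $N$ in (1).

### 3.1 Problem Formulation

Client $i\in[n]$ holds $m$ samples $z_{ij}=(x_{ij},y_{ij})$ from a distribution $P_i$, and all samples are independent. The hypernetwork $h(\varphi,v)\in\mathbb R^d$ takes weights $\varphi\in\mathbb R^N$ and an embedding $v\in\mathbb R^k$, each in the ball of radius $R$. Norms are Euclidean unless indicated otherwise. A problem is *admissible* if the losses take values in $[0,1]$ and

1. $|\ell_i(z;\theta)-\ell_i(z;\theta')|\le L\|\theta-\theta'\|$,
2. $\|h(\varphi,v)-h(\varphi',v)\|\le L_h\|\varphi-\varphi'\|$,
3. $\|h(\varphi,v)-h(\varphi,v')\|\le L_V\|v-v'\|$.

These are the assumptions of (1). Boundedness of the loss enters there through Baxter's theorem.

For models $\theta=(\theta_1,\dots,\theta_n)$, let

$$
\mathcal L(\theta)=\frac1n\sum_i\mathbb E_{P_i}\ell_i(z;\theta_i),\qquad \hat{\mathcal L}(\theta)=\frac1{nm}\sum_{i,j}\ell_i(z_{ij};\theta_i).
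$$

Let $\Theta$ be the set of tuples $(h(\varphi,v_i))_{i\le n}$, over all $\varphi$ and $V=(v_1,\dots,v_n)$. The *uniform gap* is

$$
\Delta=\sup_{\theta\in\Theta}|\mathcal L(\theta)-\hat{\mathcal L}(\theta)|.
$$

A *learner* knows $h$ and the losses, sees all the data, and outputs any $\hat\theta\in(\mathbb R^d)^n$, possibly at random. Its *excess risk* is $\mathcal L(\hat\theta)-\min_\Theta\mathcal L$.

### 3.2 Effective Size

Put $a=RLL_h$, $b=RLL_V$, $\kappa=\min\{k,d\}$ and $\log_+=\max\{0,\log\}$. Let $r_1=a$, and let $r_j=\min\{a,bj^{-1/k}\}$ for $j\ge2$. Define

$$
D(\eta)=\sum_{j=1}^n\log_+\frac{r_j}{\eta},\qquad H(\eta)=\min\Big\{N\log_+\frac a\eta,\ d\,D(\eta)\Big\}.
$$

Informally, $r_j$ is how far the $j$th model can move once the earlier ones are fixed. Then $H(\eta)$ is the cheaper of two descriptions at resolution $\eta$: listing the hypernetwork's weights, or listing its outputs. The effective sizes are

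$$
k_{\rm eff}(\epsilon)=\kappa\int_\epsilon^1\eta\log_+\frac b\eta\,d\eta,\qquad N_{\rm eff}(\epsilon)=\int_\epsilon^1\eta\,H(\eta)\,d\eta .
$$

## 4. Analysis

We begin with a case in which the effective size has a closed form, and then give the general theorems.

### 4.1 The Unit-Scale Model

For $w\ge1$, let $\Gamma_1(w)=1$, $\Gamma_2(w)=\log(ew)$, and $\Gamma_k(w)=w^{1-2/k}$ for $k\ge3$.

**Proposition 1.** *Let $a=b=1$, $N\ge d$ and $\epsilon\le1/4$. Up to factors depending only on $k$,*

$$
N_{\rm eff}(\epsilon)\asymp d\,\Gamma_k(W),\qquad W=\min\Big\{n,\ \epsilon^{-k},\ \frac Nd\log\frac{eN}d\Big\}.
$$

The proof is in Appendix A. The number $W$ counts the groups of clients that are effectively distinguished. It is limited by the number of clients, by the accuracy, and by the number of weights. When the last limit is the active one, we obtain the three orders in the abstract.

The sublinear dependence on $N$ is not special to $a=b=1$. With $A=\max\{1,a,b\}$, the substitution $\eta\mapsto\eta/A$ shows that $N_{\rm eff}(\epsilon)$ is at most $A^2$ times its unit-scale value at $\epsilon/A$.

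### 4.2 Generalization

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $n,m,k,d,N\ge1$, all $R,L,L_h,L_V>0$, all $\epsilon\in(0,1]$ and all $\delta\in(0,1/11]$. Let*

$$
M=\frac{k_{\rm eff}(\epsilon)}{\epsilon^2}+\frac{N_{\rm eff}(\epsilon)+\log(1/\delta)}{n\epsilon^2}.
$$

*(i) If $m\ge M$, every admissible problem has $\Delta\le C\epsilon$ with probability at least $1-\delta$.*

*(ii) If $m<M$, some admissible problem has $\Delta\ge c\epsilon$ with probability greater than $\delta$.*

The following weaker form is easier to compare with (1).

**Corollary 1.** *For $\epsilon,\delta$ as above, $\Delta\le\epsilon$ holds with probability at least $1-\delta$ once $m$ exceeds an absolute constant times*

$$
\frac{\min\{k,d\}\log(1+b^2)}{\epsilon^2}+\frac{\min\big\{N\log(1+a^2),\ d\log(1+a^2)+d\,b^2\,\Gamma_k(n)\big\}+\log(1/\delta)}{n\epsilon^2}.
$$

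The first entry of the minimum is what routine chaining gives. The second does not involve $N$.

For example, take $a=b=1$, $k=4$, $N\ge nd$ and constant $\delta$. Then (1) asks for at least order $d/\epsilon^2$ samples, which is the cost of local training. Corollary 1 asks for order $(1+d/\sqrt n)/\epsilon^2$.

Theorem 1 also shows when this gain disappears. If $a=b=1$, $N\ge nd$ and $k\ge\log n$, then every $r_j\ge1/e$. Hence $N_{\rm eff}(\epsilon)$ has order $nd$ for $\epsilon\le1/4$, and sharing gives no worst-case benefit.

One might hope that an algorithm could do better than uniform convergence suggests. The next theorem rules this out. Put

$$
E(\eta)=n\kappa\log_+\frac b\eta+H(\eta),\qquad \Psi=\left(\int_0^1\eta\,\min\Big\{1,\frac{E(\eta)}{nm}\Big\}\,d\eta\right)^{1/2}.
$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all values of the parameters:*

*(i) In every admissible problem, a minimizer of $\hat{\mathcal L}$ over $\Theta$ has expected excess risk at most $C\Psi$.*

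*(ii) There are an admissible hypernetwork and losses for which every learner has expected excess risk at least $c\Psi$ for some $P_1,\dots,P_n$.*

## 5. Conclusion

We determined the sample complexity and the minimax excess risk of federated hypernetworks under the assumptions of Shamsian et al. (2021). For low-dimensional embeddings, the statistical cost of an overparameterized hypernetwork is far below its parameter count.

The lower bounds are worst-case over admissible hypernetworks and losses, so a particular architecture may generalize better. The results concern the training clients and do not address optimization. Sharp rates for specific architectures, and for new clients, are natural next questions.

# Supplementary Material

## A. Proof of Results

After rescaling, we may assume that $R=L=1$, so that $h$ is $a$-Lipschitz in $\varphi$ and $b$-Lipschitz in $v$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless they carry a subscript. Tuples of models are compared in the metric $\max_i\|\theta_i-\theta_i'\|$. Put

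$$
T=nm,\qquad f(\eta)=\min\{1,E(\eta)/T\},\qquad S=\sup_{0<\eta\le1}\eta\sqrt{f(\eta)}.
$$

Since $f$ is non-increasing, $S^2\le2\Psi^2$.

We use symmetrization, Pinsker's inequality and the following four facts. See Boucheron et al. (2013) for (F2) and (F3).

**(F1) Volume bounds.** A ball of radius $r$ in $\mathbb R^l$ contains an $\eta$-cover of log-size at most $l\log_+(3r/\eta)$, and an $\eta$-separated set of size at least $(r/\eta)^l$. Its $\eta$-separated subsets have size at most $(1+2r/\eta)^l$.

**(F2) Finite maxima.** For finite $\mathcal A\subset[-\rho,\rho]^T$ and independent uniform signs $\sigma$,
$$\mathbb E\max_{u\in\mathcal A}\langle\sigma,u\rangle/T\le\rho\min\{1,\sqrt{2\log|\mathcal A|/T}\}.$$

**(F3) Bounded differences.** Suppose that changing one of $T$ independent arguments changes $F$ by at most $\rho$. Then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2T\rho^2/8}$ for all real $t$, and $\operatorname{Var}F\le T\rho^2/4$.

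**(F4) Vector contraction** (Maurer, 2016, Corollary 4). If the functions $u_t:\mathbb R^d\to\mathbb R$ are 1-Lipschitz and $\mathcal A\subset(\mathbb R^d)^T$ is finite, then
$$\mathbb E\max_{w\in\mathcal A}\sum_t\sigma_tu_t(w_t)\le\sqrt2\,\mathbb E\max_{w\in\mathcal A}\sum_t\langle\sigma'_t,w_t\rangle,$$
where the $\sigma_t'$ are independent and uniform on $\{\pm1\}^d$.

### A.1 Evaluating the Effective Size

We repeatedly use $\sum_{j\le x}\log(x/j)\le\int_0^x\log(x/t)\,dt=x$.

**Proof for Proposition 1.** Put $x=\eta^{-k}$, $\nu=(N/d)\log(eN/d)$, $W_0=\min\{n,\nu\}$ and $\omega=W^{-1/k}\ge\epsilon$. For $\eta\le1$,

$$
H(\eta)=\frac dk\min\Big\{\frac Nd\log x,\ \sum_{j\le n}\log_+\frac xj\Big\}.
$$

The sum is at most $x$, and for $x\ge n$ it is at most $n\log(ex/n)$. For $x\ge\nu$ we have $(N/d)\log x\le2\nu\log(ex/\nu)$, because $\log\nu\le2\log(eN/d)$. Thus $H\le dx$ always, and $H\le2dW_0\log(ex/W_0)$ for $x\ge W_0$. If $\omega>\epsilon$ then $W=W_0$. Hence

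$$
N_{\rm eff}\le d\int_\omega^1\eta^{1-k}d\eta+2dW\int_0^\omega\eta\Big(1+k\log\frac\omega\eta\Big)d\eta\lesssim_k d\,\Gamma_k(W).
$$

For the lower bound, first let $\omega\le1/4$. For $\eta\in[\omega,1/2]$ put $y=(2\eta)^{-k}\in[1,W_0]$. Then $D(\eta)\ge\lfloor y\rfloor\log2$. Also $y/\log(ey)\le\nu/\log(e\nu)\le N/d$, so $dy\lesssim_kN\log(1/\eta)$. Thus $H(\eta)\gtrsim_kd\eta^{-k}$ on $[\omega,1/2]$, and integrating gives the claim.

If $\omega>1/4$, then $W<4^k$, and it suffices to note that $H\ge d\log2$ on $[1/4,1/2]$. ∎

### A.2 Entropy

**Lemma 1.** *For every $\eta>0$, the set $\Theta$ contains an $\eta$-cover of log-size at most $E(\eta/540)$.*

*Proof.* First fix $V$. We claim that $\{(h(\varphi,v_i))_i:\|\varphi\|\le1\}$ has a $9\eta$-cover of log-size at most $H(\eta/27)$. One point suffices if $a<\eta$, so assume $a\ge\eta$. Covering the weights gives log-size $N\log(3a/\eta)$.

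For the other entry of $H$, consider $g=h(\varphi,\cdot)-h(0,\cdot)$. It is $2b$-Lipschitz and bounded by $a$. Order the embeddings so that each $v_j$ is a remaining point farthest from its predecessors. If this distance is $\zeta$, the first $j$ points are $\zeta$-separated, so (F1) gives $\zeta\le4j^{-1/k}$.

Let $q\le n$ be the last index with $r_q\ge\eta$. We choose $\eta$-approximations of $g(v_1),\dots,g(v_q)$ in turn. Each $g(v_j)$ is within $a$ of zero. For $2\le j\le q$ it is also within $\eta+8bj^{-1/k}\le9bj^{-1/k}$ of the approximation at the nearest predecessor. It therefore lies in a ball of radius $9r_j$ determined by the earlier choices. The logarithm of the total number of choices is at most $d\sum_{j\le q}\log(27r_j/\eta)\le dD(\eta/27)$.

Every later embedding is within $4(q+1)^{-1/k}<4\eta/b$ of one of the first $q$. Reusing that approximation gives error at most $9\eta$. This proves the claim.

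If $k\le d$, round each embedding to an $(\eta/b)$-cover and apply the claim. This gives a $10\eta$-cover of $\Theta$ of log-size at most $E(\eta/27)$.

If $k>d$, write $\theta_i$ as $h(\varphi,0)$ plus a vector of norm at most $b$. Covering the two parts gives a $2\eta$-cover of log-size at most $\min\{N,d\}\log_+(3a/\eta)+nd\log_+(3b/\eta)\le E(\eta/3)$.

Moving the centers into $\Theta$ at most doubles the radius. Finally, replace $\eta$ by $\eta/20$. ∎

**Lemma 2.** *Let $\bar\eta=\min\{1,a/e,b\}$ and $B=b\sqrt{d/T}$.*

*(a) For $\eta<a$ there is $q\le n$ with $r_q\ge\eta$ and $D(\eta)\le3q\log(er_q/\eta)$.*

*(b) If $k\ne2$, then $\int_0^1\sqrt f\lesssim S\asymp\Psi$.*

*(c) If $k=2$, there is $\eta_*\in(0,\bar\eta]$ such that, with $\lambda=\log(\bar\eta/\eta_*)$ and for every measurable $I\subset(0,1]$,*

$$
\int_I\sqrt f\lesssim S+B\int_{I\cap[\eta_*,\bar\eta]}\frac{d\eta}\eta,\qquad \Psi\asymp S+B\sqrt\lambda .
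$$

*If $\lambda>0$, then also $B\lesssim S$ and*

$$
d(b/\eta_*)^2\le\min\{T,\ dn,\ N\log(a/\eta_*)\}. \tag{2}
$$

*Proof.* Let $D'$ be $D$ without its first term. It vanishes for $\eta\ge\min\{a,b\}$. For $\eta\le\min\{a,b\}$ put $x=(b/\eta)^k$, $r'=\min\{a,bn^{-1/k}\}$ and $q=\min\{n,\lfloor x\rfloor\}$. Then $r_q\ge\eta$ and

$$
D'(\eta)\le\min\Big\{x,\ n\Big(1+\log_+\frac{r'}\eta\Big)\Big\}\le2q\log\frac{er_q}\eta\le2D(\eta/e). \tag{3}
$$

The first inequality uses $r_j/\eta\le(x/j)^{1/k}$ and $r_j\le r'(n/j)^{1/k}$ for $2\le j\le n$. The second uses $x\le2q$ if $x<n$, and $r'\le r_n$ otherwise. The third uses the monotonicity of $r_j$. Part (a) follows by taking this $q$ or $q=1$.

Next, $f\le f_1+f_2+f_3$, where

$$
\begin{aligned}
Tf_1&=\min\{T,\ n\kappa\log_+(b/\eta)\},\\
Tf_2&=\min\{T,\ \min\{N,d\}\log_+(a/\eta)\},\\
Tf_3&=\min\{T,\ N\log_+(a/\eta),\ dD'(\eta)\}.
\end{aligned}
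$$

Each $f_i\le f$, so $\sqrt{f_i}\le S/\eta$ on $(0,1]$.

Call $F$ *slow* on $(0,\eta_0]$ if $F(t\eta)\le(1+\log(1/t))F(\eta)$ for all $t\le1$ and $\eta\le\eta_0$. Minima of slow functions are slow. By Jensen's inequality, a slow function satisfies $\int_0^\eta\sqrt F\le\eta\sqrt{2F(\eta)}$.

The function $f_1$ is slow on $(0,\min\{1,b/e\}]$ and vanishes above $b$. Hence $\int_0^1\sqrt{f_1}\le(\sqrt2+1)S$. The same holds for $f_2$, with $a$ in place of $b$. Also $\int_{\bar\eta}^1\sqrt{f_3}\le S$, because $\min\{1,a,b\}\le e\bar\eta$.

On $(0,\bar\eta]$ define

$$
U(\eta)=d(b/\eta)^k,\qquad G(\eta)=\min\{T,\ N\log(a/\eta),\ dn(1+\log_+(r'/\eta))\}.
$$

The function $G$ is slow, and (3) gives

$$
Tf_3(\eta)\le\min\{G(\eta),U(\eta)\}\le2Tf(\eta/e)\lesssim TS^2/\eta^2. \tag{4}
$$

Let $\eta_*$ be the largest $\eta\le\bar\eta$ with $U(\eta)\ge G(\eta)$. Slowness and (4) give $\int_0^{\eta_*}\sqrt{f_3}\lesssim S$. We have shown that

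$$
f\le f_0+(U/T)\mathbf 1_{(\eta_*,\bar\eta]},\qquad\text{where } 0\le f_0\le3f\text{ and }\int_0^1\sqrt{f_0}\lesssim S. \tag{5}
$$

If $\eta_*<\bar\eta$, then $U\le G$ on $[\eta_*,\bar\eta]$, so (4) applies to $U$ there.

For $k\ne2$, the integral of $\sqrt{U/T}$ over such an interval is at most twice the larger endpoint value of $\eta\sqrt{U/T}$. This is $\lesssim S$ by (4). Since $\Psi^2\le S\int_0^1\sqrt f$, part (b) follows.

For $k=2$ we have $U/T=B^2/\eta^2$. Then (5) gives the integral bound. It also gives $\Psi^2\lesssim S^2+B^2\lambda$, because $\int_0^1\eta f_0\le\sqrt3S\int_0^1\sqrt{f_0}$.

Suppose $\lambda>0$. By (4), $B^2/\eta^2\le2f(\eta/e)$ on $[\eta_*,\bar\eta]$. This yields $B\lesssim S$ and, after integration, $B^2\lambda\lesssim\Psi^2$. Finally, $U(\eta_*)\le G(\eta_*)$ gives the first and third bounds in (2). For $y=(b/\eta_*)^2/n$ it also gives $y\le1+\frac12\log_+y$. This forces $y\le1$, which is the second bound. ∎

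### A.3 The Upper Bound

**Lemma 3.** *Let $u_{ij}:\mathbb R^d\to[0,1]$ be 1-Lipschitz, and let $X(\theta)=T^{-1}\sum_{i,j}\sigma_{ij}u_{ij}(\theta_i)$ with independent uniform signs. Then $\mathbb E\sup_\Theta X\lesssim\Psi$.*

*Proof.* For $t\ge0$, let $\Theta_t$ be the $2^{-t}$-cover from Lemma 1, and let $\pi_t$ map each tuple to a nearest point of $\Theta_t$. Write

$$
X(\theta)=X(\pi_0\theta)+\sum_{t\ge1}\big(X(\pi_t\theta)-X(\pi_{t-1}\theta)\big).
$$

By (F2), the expected supremum of term $t$ is $\lesssim\mu_t:=2^{-t}\sqrt{f(2^{-t}/540)}$. We have $\mu_t\lesssim S$. We also have $\mu_t\lesssim\int_{I_t}\sqrt f$, where $I_t=[2^{-t}/1080,\,2^{-t}/540]$. Lemma 2 now finishes the proof unless $k=2$ and $\lambda\ge8$, which we assume from here on.

*Step 1: isolating the middle scales.* Choose

$$
\alpha=2^{-t_1}\in\Big(\frac{\bar\eta}{2\sqrt\lambda},\frac{\bar\eta}{\sqrt\lambda}\Big],\qquad\omega=2^{-t_2}\in(\eta_*/2,\eta_*].
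$$

Then $2\le\alpha/\omega\le e^\lambda$. By Lemma 2(c), the terms with $t\le t_1$ or $t>t_2$ contribute $\lesssim S+B\log(2160\sqrt\lambda)\lesssim\Psi$. It remains to bound $\mathbb E\sup_\theta[X(\pi_{t_2}\theta)-X(\pi_{t_1}\theta)]$.

*Step 2: fixing the embeddings.* Choose a representation $(\varphi,V)$ of each point of $\Theta_{t_2}$, and round its embeddings to a fixed $(\omega/b)$-cover of the disc. The point moves by at most $\omega$, which costs $\lesssim\mu_{t_2}$ by (F2).

We are left with pairs $(\theta^\circ,\theta')$ at distance at most $2\omega+\alpha\le2\alpha$. Here $\theta^\circ$ is the rounded $\pi_{t_2}\theta$ and $\theta'=\pi_{t_1}\theta$. Sort the pairs into classes according to $\theta'$ and the rounded $V$. The logarithm of the number of classes is at most

$$
E(\alpha/540)+2n\log(3b/\omega)\le3E(\alpha/540)+2n\lambda .
$$

For a class $\mathcal K$, let $Y_{\mathcal K}$ be the maximum of $X(\theta^\circ)-X(\theta')$ over $\mathcal K$. Then $|Y_{\mathcal K}|\le2\alpha$, and changing one sign changes $Y_{\mathcal K}$ by at most $4\alpha/T$. By (F3) and the maximal inequality for sub-Gaussian variables,

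$$
\mathbb E\max_{\mathcal K}Y_{\mathcal K}-\max_{\mathcal K}\mathbb EY_{\mathcal K}\lesssim\alpha\min\Big\{1,\sqrt{\tfrac{E(\alpha/540)+n\lambda}T}\Big\}\le\mu_{t_1}+\frac{\bar\eta}{\sqrt m}\lesssim S.
$$

The last step uses $E(\bar\eta/e)\ge n$.

*Step 3: smoothing.* Fix a class, with embeddings $V$. Fix one member $\theta^0$, with weights $\varphi_0$. Since $\mathbb EX(\theta')=0$, we must bound $\mathbb E\max_{\mathcal K}X(\theta^\circ)$.

Each member has the form $\theta^\circ_i=\theta_i^0+g(v_i)$, where $g=h(\varphi,\cdot)-h(\varphi_0,\cdot)$ is $2b$-Lipschitz and $\|g(v_i)\|\le4\alpha\le2\bar\eta$. We modify $g$ in three ways, none of which changes the values $g(v_i)$:

- Project its values onto the ball of radius $2\bar\eta$.
- Extend it to $[-1,1]^2$ by projecting the argument onto the disc.
- Extend it by reflection to a function with period 4 in each coordinate.

The result is $2b$-Lipschitz and bounded by $2\bar\eta$.

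Let $\tau=\omega/b$ and $\tilde g(v)=\mathbb Eg(v+\tau Z)$, where $Z$ is standard Gaussian in $\mathbb R^2$. Then $\|\tilde g-g\|\le3\omega$ everywhere. A class has at most $|\Theta_{t_2}|$ members, so replacing $g$ by $\tilde g$ costs $\lesssim\mu_{t_2}$ by (F2). By (F4),

$$
\mathbb EY_{\mathcal K}\lesssim S+\frac1T\,\mathbb E\max_g\sum_{i,j}\langle\sigma'_{ij},\tilde g(v_i)\rangle. \tag{6}
$$

*Step 4: the Fourier estimate.* Expand $g=\sum_{\xi\in\mathbb Z^2}\hat g_\xi e_\xi$, where $e_\xi(v)=e^{\mathrm i\pi\xi\cdot v/2}$, and put $K=b/\bar\eta\ge1$. Parseval's identity for $g$ and for its two partial derivatives gives

$$
\sum_\xi(K^2+|\xi|^2)\|\hat g_\xi\|^2\le4b^2+\frac{32b^2}{\pi^2}\le8b^2 .
$$

Smoothing multiplies $\hat g_\xi$ by $e^{-\pi^2\tau^2|\xi|^2/8}\le e^{-\tau^2|\xi|^2}$. Also $\mathbb E\|\sum_{i,j}\sigma'_{ij}e_\xi(v_i)\|^2=Td$. By the Cauchy–Schwarz and Jensen inequalities, the last term of (6) is at most

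$$
\sqrt8\,B\Big(\sum_\xi\frac{e^{-2\tau^2|\xi|^2}}{K^2+|\xi|^2}\Big)^{1/2}.
$$

The frequencies $|\xi|\le K$ contribute $O(1)$ to the sum. For $l\ge0$, the shell $2^lK<|\xi|\le2^{l+1}K$ contributes $O(\exp(-2\cdot4^lK^2\tau^2))$. Since $K\tau=\omega/\bar\eta\ge e^{-\lambda}/2$, the sum is $O(\lambda)$. Thus $\mathbb EY_{\mathcal K}\lesssim S+B\sqrt\lambda\lesssim\Psi$. ∎

### A.4 The Lower Bound

Say that excess risk $\varrho$ is *forced* if there are an admissible hypernetwork and losses for which every learner has expected excess risk at least $\varrho$ for some distributions.

**Lemma 4.** *Let $p\ge1$ be an integer and $\mathcal Q$ a finite family of nonempty groups of clients. Give each client $i$ a finite set $\mathcal C_i\subset\mathbb R^d$. For each $Q\ni i$, fix a weight $\alpha_{iQ}\ge0$ and a tag map $t_{iQ}:\mathcal C_i\to\{\pm1\}^p\cup\{0\}$. Assume:*

*(1) For all $i$ and all $\vartheta,\vartheta'\in\mathcal C_i$,*
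$$\sum_{Q\ni i}\alpha_{iQ}\le\tfrac12,\qquad\sum_{Q\ni i}\alpha_{iQ}\|t_{iQ}(\vartheta)-t_{iQ}(\vartheta')\|_\infty\le\tfrac12\|\vartheta-\vartheta'\|.$$

*(2) There is an admissible $h$ such that, for every $s\in(\{\pm1\}^p)^{\mathcal Q}$, some $\theta(s)\in\Theta\cap\prod_i\mathcal C_i$ has tags $t_{iQ}(\theta_i(s))=\chi_Q(s)s_Q$. Here $\chi_Q(s)\in\{0,1\}$, and $\Pr(\chi_Q=1)\ge3/4$ for uniform $s$.*

*Then the following excess risk is forced:*

$$
\frac1{16n}\sum_{Q}\sum_{i\in Q}\alpha_{iQ}\min\Big\{1,\sqrt{\frac p{m|Q|}}\Big\}.
$$

*Proof.* A sample $z$ of client $i$ consists of $x\in[p]$ and signs $(y_Q)_{Q\ni i}$. On $\mathcal C_i$ define

$$
\ell_i(z;\vartheta)=\tfrac12-\sum_{Q\ni i}\alpha_{iQ}\,y_Q\,t_{iQ}(\vartheta)_x .
$$

This is $[0,1]$-valued and $\frac12$-Lipschitz. Extend it to an admissible loss by

$$
\ell_i(z;\theta)=\min\Big\{1,\ \min_{\vartheta\in\mathcal C_i}\big[\ell_i(z;\vartheta)+\|\theta-\vartheta\|\big]\Big\}.
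$$

If $\vartheta_0\in\mathcal C_i$ is nearest to $\theta$, then $\|\vartheta-\vartheta_0\|\le2\|\theta-\vartheta\|$ for every $\vartheta\in\mathcal C_i$. Hence $\ell_i(z;\theta)\ge\ell_i(z;\vartheta_0)$ for all $z$. We may therefore assume that the learner outputs $\hat\theta_i\in\mathcal C_i$.

Let $\gamma_Q=\frac14\min\{1,\sqrt{p/(m|Q|)}\}$. Given $s$, draw $x$ uniformly, and then draw the $y_Q$ independently with means $\gamma_Qs_{Q,x}$. The risk of $\vartheta$ for client $i$ is

$$
\tfrac12-\sum_{Q\ni i}\alpha_{iQ}\gamma_Q\,\frac{\langle s_Q,t_{iQ}(\vartheta)\rangle}p .
$$

Flipping one bit $s_{Q,x}$ changes the law of the entire data set by a KL divergence of

$$
\frac{m|Q|}p\,\gamma_Q\log\frac{1+\gamma_Q}{1-\gamma_Q}\le\frac{3m|Q|\gamma_Q^2}p\le\frac3{16}.
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $s$, the learner therefore has $\mathbb E[s_{Q,x}\,t_{iQ}(\hat\theta_i)_x]\le1/2$. The same expectation for $\theta(s)$ is at least $3/4$. Subtracting the two risks proves the bound on average over $s$, and hence for some $s$. ∎

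**Lemma 5.** *Let $\mathcal W$ be a nonempty set of at most $(A/2r)^l$ vectors of norm at most $r$ in a normed space. There is an $A$-Lipschitz map from the unit ball of $\mathbb R^l$ into $\{tw:t\in[0,1],\,w\in\mathcal W\}$ whose range contains $\mathcal W$.*

*In particular, any family of at most $(a/2r)^N$ maps from the embedding ball to $\mathbb R^d$, each $b$-Lipschitz and bounded by $r$, occurs among the maps $h(\varphi,\cdot)$ of one admissible hypernetwork.*

*Proof.* By (F1), choose $(2r/A)$-separated points $x_w$ in the unit ball. Take the map $x\mapsto\sum_w(1-A\|x-x_w\|/r)_+\,w$. Its summands are $A$-Lipschitz and vanish outside disjoint open balls, so the sum is $A$-Lipschitz along every segment. For the last statement, use the supremum norm on maps. ∎

**Lemma 6.** *An excess risk $\gtrsim S$ is forced.*

*Proof.* Fix $\eta\le1$ with $E(\eta)>0$. We will choose integers $p\geq1$ and $q\le n$, a number $\rho\in[\eta/8,1]$, and a $\rho$-separated set $\mathcal C\subset\mathbb R^d$ of $2^p$ points, tagged bijectively by $\{\pm1\}^p$.

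Partition the clients into $q$ groups of size at most $2n/q$. Set $\mathcal C_i=\mathcal C$ and $\alpha_{iQ}=\rho/4$, so that condition (1) of Lemma 4 holds. If $h$ realizes every assignment of points of $\mathcal C$ to groups, then condition (2) holds with $\chi_Q=1$. An excess risk $\gtrsim\eta\min\{1,\sqrt{pq/T}\}$ is then forced. It suffices to arrange this with $pq\gtrsim E(\eta)$.

*Case 1: $n\kappa\log_+(b/\eta)\ge E(\eta)/2$.* Take $h(\varphi,v)=b\,(v^{(1)},\dots,v^{(\kappa)},0,\dots,0)$, $q=n$, $\rho=\eta/2$ and $p=\lfloor\kappa\log_2(2b/\eta)\rfloor$. By (F1), $\mathcal C$ fits in the range of $h$, and $pq\gtrsim E(\eta)$.

*Case 2: $H(\eta)\ge E(\eta)/2$.* Then $\eta<a$. Let $q_0$ be given by Lemma 2(a), and put

$$
r=\tfrac14\sqrt{r_{q_0}\eta},\qquad\rho=\eta/8,\qquad p_0=\lfloor d\log_2(r/\rho)\rfloor,\qquad N_0=\lfloor N\log_2(a/2r)\rfloor .
$$

We have $r/\rho=2\sqrt{r_{q_0}/\eta}$ and $a/2r\ge2\sqrt{a/\eta}$. Thus $p_0$ and $N_0$ are positive, with $p_0\ge\frac d4\log(er_{q_0}/\eta)$ and $N_0\ge\frac N4\log(ea/\eta)$. Choose $q=\min\{q_0,N_0\}$ and $p=\min\{p_0,\lfloor N_0/q\rfloor\}$. Then

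$$
N_0\ge pq\ge\tfrac12\min\{p_0q_0,N_0\}\ge H(\eta)/24 .
$$

By (F1), $\mathcal C$ fits in the ball of radius $r$. Any $q$ points of $\mathcal C$ lie in the range of a $b$-Lipschitz map on the embedding ball that is bounded by $r$. For $q=1$, use a constant map. For $q\ge2$, use Lemma 5, which applies because $2r\le r_{q_0}\le bq^{-1/k}$.

There are $2^{pq}\le(a/2r)^N$ assignments, and each needs one such map. By Lemma 5 again, one hypernetwork contains them all. ∎

For $k=2$, many scales must contribute at once. The next construction gives each scale its own labels. It also keeps the amplitudes of different scales far apart, so that a Lipschitz loss can read all of them from a single weight vector.

**Lemma 7.** *If $k=2$ and $\lambda\ge8$, an excess risk $\gtrsim B\sqrt\lambda$ is forced.*

*Proof. Step 1: the groups.* Let $J=\lfloor\lambda/8\rfloor$ and $\zeta_j=16^{-j}/\lceil b/\bar\eta\rceil$. For $0\le j\le J$, tile $[-\frac12,\frac12]^2$ by *level-$j$ squares* of side $\zeta_j$. The number of squares at level $J$ is

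$$
n_J\le4(b/\bar\eta)^2\,2^\lambda\le4e^{-\lambda}(b/\eta_*)^2 .
$$

We have $\log(a/\eta_*)\le(1+\lambda)\log(a/\bar\eta)$ and $4(1+\lambda)e^{-\lambda}\le1$. Hence (2) gives

$$
d\,n_J\le\min\{T,\ dn,\ N\log(a/\bar\eta)\}. \tag{7}
$$

Let $\mathcal Q$ consist of the squares of levels $1,\dots,J$ that are among the central $8\times8$ of their parent's $16\times16$ children. Level $j$ contains $\zeta_j^{-2}/4$ of them, and $|\mathcal Q|\le n_J$.

Place the embeddings $v_i$ of $\lfloor n/n_J\rfloor$ clients at the center of each level-$J$ square. Place the remaining clients at $(\frac12,\frac12)$, which lies in no $Q\in\mathcal Q$. Identify each $Q$ with the group of clients it contains. At level $j$, the size of this group satisfies $n\zeta_j^2/2\le|Q|\le n\zeta_j^2$.

Let $\psi_Q(v)$ be the distance from $v$ to the complement of $Q$. A level-$j$ square $Q\in\mathcal Q$ has $\psi_Q\le\zeta_j/2$, and it lies at distance at least $4\zeta_j$ from its parent's boundary. Thus every strict ancestor $Q'$ satisfies

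$$
\psi_{Q'}(v)\ge\psi_Q(v)+4\zeta_j\ge9\,\psi_Q(v)\qquad\text{for }v\in Q. \tag{8}
$$

*Step 2: the tags.* Take a maximal symmetric $\frac12$-separated subset of the unit ball of $\mathbb R^d$ that contains $0$. It is a $\frac12$-cover, since otherwise a pair $\pm x$ could be added. Its size is therefore at least $2^d$. The size is odd, so the set has at least $2^d$ nonzero points. Hence there is an odd injection $w$ from $\{\pm1\}^d\cup\{0\}$ into the unit ball whose values are $\frac12$-separated.

Set $p=d$, $\beta=b/(8\sqrt J)$, $\alpha_{iQ}=\beta\psi_Q(v_i)/18$ and

$$
\mathcal C_i=\Big\{\beta\sum_{Q\ni i}\psi_Q(v_i)\,w(t_Q):\ t_Q\in\{\pm1\}^d\cup\{0\}\Big\}.
$$

Consider two different sequences $(t_Q)$ and $(t_Q')$. Let $\psi>0$ be the value of $\psi_Q(v_i)$ at the coarsest square where they differ. By (8), the values at finer squares sum to at most $\psi/8$. The two points of $\mathcal C_i$ are therefore at distance at least $\beta\psi(\frac12-\frac28)=\beta\psi/4$. In particular, each point determines its sequence, which we take as its tags. Moreover,

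$$
\sum_{Q\ni i}\alpha_{iQ}\|t_Q-t'_Q\|_\infty\le\frac\beta{18}\cdot2\cdot\frac{9\psi}8=\frac{\beta\psi}8 .
$$

Also, at every point $v$,

$$
\beta\sum_Q\psi_Q(v)\le b\zeta_0/2\le\bar\eta/2. \tag{9}
$$

Together these verify condition (1) of Lemma 4.

*Step 3: the hypernetwork.* The diagonals of a square $Q$ cut it into four open triangles. On each triangle, $\psi_Q$ is affine with a unit gradient. So is $\psi_{Q'}$ for every ancestor $Q'$, because a diagonal of $Q'$ meets the interior of $Q$ only along a diagonal of $Q$.

Given $s$, put $g_0=0$ and

$$
g_j=g_{j-1}+\beta\sum_{Q\in\mathcal Q\text{ of level }j}\chi_Q\,\psi_Q\,w(s_Q).
$$

Here $\chi_Q=1$ if the Frobenius norm of $\nabla g_{j-1}$ is at most $b/2$ on all four triangles of $Q$, and $\chi_Q=0$ otherwise. By induction, $\|\nabla g_j\|_F\le b/2+\beta\le b$ almost everywhere. The continuous piecewise affine map $g_J$ is thus $b$-Lipschitz. By (9), it is bounded by $\bar\eta/2$.

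By (7), there are at most $2^{dn_J}\le(a/\bar\eta)^N$ such maps. Lemma 5 places them all in one admissible hypernetwork. The tuple $\theta(s)=(g_J(v_i))_i$ has tags $\chi_Qs_Q$.

Now let $s$ be uniform. Each $\chi_Q$ depends only on the signs at coarser levels, and $\mathbb Ew(s_Q)=0$. On a fixed triangle of a level-$j$ square, $\nabla g_{j-1}$ is therefore a sum of at most $J$ martingale differences of Frobenius norm at most $\beta$. Markov's inequality and a union bound over the four triangles give

$$
\Pr(\chi_Q=0)\le4\cdot\frac{J\beta^2}{(b/2)^2}=\frac14 .
$$

This verifies condition (2).

*Step 4: the value of the bound.* In a level-$j$ group, at least a quarter of the clients have $\psi_Q(v_i)\ge\zeta_j/4$. Hence $\sum_{i\in Q}\alpha_{iQ}\gtrsim\beta n\zeta_j^3$. By (7),

$$
\min\Big\{1,\sqrt{\frac d{m|Q|}}\Big\}\ge\frac1{\zeta_j}\sqrt{\frac dT}.
$$

Level $j$ has $\zeta_j^{-2}/4$ groups, so it contributes $\gtrsim\beta\sqrt{d/T}$ to the bound in Lemma 4. The total is $\gtrsim J\beta\sqrt{d/T}\gtrsim B\sqrt\lambda$. ∎

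### A.5 The Main Theorems

**Proof for Theorem 2.** Symmetrization and Lemma 3 give

$$
\mathbb E\sup_\Theta(\mathcal L-\hat{\mathcal L})\lesssim\Psi,\qquad\mathbb E\sup_\Theta(\hat{\mathcal L}-\mathcal L)\lesssim\Psi. \tag{10}
$$

An empirical minimizer satisfies $\mathbb E\hat{\mathcal L}(\hat\theta)\le\min_\Theta\mathcal L$, so (i) follows.

For (ii), suppose first that $k\ne2$, or that $k=2$ and $\lambda<8$. Then Lemma 2 gives $\Psi\lesssim S$, and Lemma 6 applies. In the remaining case $\Psi\lesssim\max\{S,B\sqrt\lambda\}$, and we use the better of Lemmas 6 and 7. ∎

**Proof for Theorem 1.** The condition $m\ge M$ is equivalent to

$$
\int_\epsilon^1\eta E(\eta)\,d\eta+\log(1/\delta)\le T\epsilon^2. \tag{11}
$$

(i) Under (11), $\Psi^2\le\epsilon^2/2+\epsilon^2$. Apply (F3) to both suprema in (10). With probability at least $1-\delta$,

$$
\Delta\lesssim\Psi+\sqrt{\log(2/\delta)/T}\lesssim\epsilon .
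$$

(ii) Suppose that (11) fails. Let $c_1\le1/2$ be an absolute constant, chosen below.

First assume $\log(1/\delta)\ge c_1T\epsilon^2$. Let each loss be a fair $\{0,1\}$ coin that does not depend on $\theta$, so that $\Delta=|\sum_{t\le T}\sigma_t|/(2T)$. A sum of $l$ signs has fourth moment at most $3l^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt l/2$ with probability at least $3/32>1/11$.

Split the signs into $p=\min\{T,\lfloor\log_{11}(1/\delta)\rfloor\}$ blocks, each of size at least $T/(2p)$. With probability greater than $11^{-p}\ge\delta$, the event above holds in every block. In that case $\Delta\ge\sqrt{p/(32T)}\gtrsim\epsilon$.

Now assume $\log(1/\delta)<c_1T\epsilon^2$. Then $\int_\epsilon^1\eta E>T\epsilon^2/2$ and $T\epsilon^2>1/c_1$. If $E(\epsilon)\ge T$, then $f=1$ on $(0,\epsilon]$. Otherwise $f=E/T$ on $[\epsilon,1]$. In both cases $\Psi^2\ge\epsilon^2/2$.

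The excess risk of an empirical minimizer is at most $2\Delta$. Theorem 2(ii) therefore gives a problem with $\mathbb E\Delta\ge c_2\epsilon$, where $c_2>0$ is absolute and does not depend on $c_1$. By (F3), $\operatorname{Var}\Delta\le1/(4T)$. Chebyshev's inequality gives

$$
\Pr(\Delta<c_2\epsilon/2)\le\frac1{c_2^2T\epsilon^2}\le\frac{c_1}{c_2^2}.
$$

With $c_1=\min\{1,c_2^2\}/2$, we obtain $\Pr(\Delta\ge c_2\epsilon/2)\ge1/2>\delta$. ∎

**Proof for Corollary 1.** The integral $\int_0^1\eta\log_+(r/\eta)\,d\eta$ equals $r^2/4$ for $r\le1$ and $\frac14+\frac12\log r$ for $r\ge1$. In both cases it is at most $\frac12\log(1+r^2)$. Hence, for every $\epsilon$,

$$
k_{\rm eff}\le\frac\kappa2\log(1+b^2),\qquad N_{\rm eff}\le\frac12\min\Big\{N\log(1+a^2),\ d\log(1+a^2)+db^2\sum_{j=2}^nj^{-2/k}\Big\}.
$$

The last sum is at most $3\Gamma_k(n)$. Apply Theorem 1(i) with $\epsilon/\max\{1,C\}$ in place of $\epsilon$. ∎
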